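# Asymptotically Best Equivariant Shrinkage for Multi-Source Estimation with Estimated Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small target study is often combined with external estimates through a matrix weight built from estimated covariance matrices. When the dimension $p$ is comparable to the target sample size, the target covariance estimate is inconsistent, and the best way to use it has not been known. We solve this problem to first order for a Gaussian target under Mahalanobis loss. The sources supply a bounded number of estimates, with arbitrary biases, and one covariance matrix. We construct an explicit estimator whose risk exceeds that of the best affine equivariant estimator by $o(p)$, where $p$ is the target-only risk. This holds uniformly over all means and all covariance matrices of bounded relative condition number, although the competitor may be chosen with knowledge of the true parameters. The main step shows that the best equivariant correction is approximately a low-degree polynomial in the ratio of the two covariance estimates, applied to the source–target differences. The estimator is asymptotically minimax, with the exact constant, over every invariant parameter class. No estimator has the same optimality property if the target covariance is known or if a second source covariance matrix is admitted.

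## 1 Introduction

In many data integration problems, each study reports an estimate of a parameter vector together with an estimate of its covariance matrix. The analyst wishes to improve the estimate from one target study by using the others, whose biases are unknown.

Jing et al. (2026) argue that the covariance matrices should determine the direction of borrowing. Given a target estimate $x$ with estimated covariance $S$ and a source estimate $y$ with estimated covariance $B$, they use

$$
x+t\,\widehat W(y-x),\qquad \widehat W=S(S+B)^{-1}, \tag{1}
$$

with a scalar $t$ of James–Stein type. They apply such updates sequentially when there are several sources. Their work leaves three questions open.

First, their guarantees for estimated covariances require consistency in operator norm, which for sample covariances means that $p$ is small relative to the sample size. Transfer is most useful when this fails. Their own data example fits 21 coefficients to 60 target records.

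Second, the direction $\widehat W(y-x)$ is optimal for an unbiased source with known covariances. It need not remain so when the source is biased in some directions only, or when the eigenvectors of $\widehat W$ are noisy.

Third, their benchmarks are particular estimators, namely target-only, pooled and single-step estimation. Such comparisons do not say whether a quite different use of $(x,S,y,B)$ would do better.

### 1.1 Main Contributions

We answer these questions when $p$ is proportional to the target sample size. Our benchmark is the smallest risk of any *affine equivariant* estimator, that is, any estimator that does not depend on the coordinate system. The competitor need not be linear or continuous, and a different competitor may be chosen for each value of the unknown parameters.

We first identify the form of the best competitor (Theorem 2). Up to a negligible error, it is

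$$
x+\sum_{j=1}^m f_j(SB^{-1})(y_j-x),
$$

where $y_1,\dots,y_m$ are the source estimates and the $f_j$ are polynomials of arbitrarily slowly growing degree. Symmetry alone gives no such reduction, since polynomials of degree $p-1$ already generate all of $\mathbb R^p$.

We then show that the polynomials can be learned by minimizing an explicit quadratic criterion, without validation data (Theorem 1). Hence one estimator is asymptotically as good as every equivariant estimator at every parameter value (Theorem 3). There is no condition on the size, direction or separation of the biases, and the source data need not be Gaussian.

For two Gaussian samples with unknown covariance matrices, the comparison covers all affine equivariant functions of the data, whether or not the means agree (Corollary 2). The improvement over (1) can be almost the entire target-only risk (Proposition 2). Finally, the theorem fails if the target covariance is known or if two source covariance matrices are admitted (Proposition 1).

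### 1.2 Related Work

**Shrinkage and transfer learning.** For identity covariance, the James–Stein estimator asymptotically matches the best orthogonally equivariant rule (Stein, 1956; Beran, 1996). Theorem 3 is a counterpart for an unknown covariance matrix. Shrinkage toward external estimates or several targets is studied by Green and Strawderman (1991), George (1986), Blanchard et al. (2024), Wang and Lin (2026) and Bhagwat et al. (2026). Chakraborty and Maity (2026) study the cost, in rate, of adapting to unknown source biases. For unknown covariance in high dimension, Chételat and Wells (2012) prove domination results, while Wang et al. (2014) and Bodnar et al. (2019) optimize scalar shrinkage coefficients.

**The common mean problem.** With $t=1$, (1) is the multivariate form of the estimator of Graybill and Deal (1959). The closest precursor of our method is Loh (1991). For two samples with equal means, he used the identities of Stein (1981) and Haff (1979) to modify the matrix weight, and assessed the result by simulation under the summed precision loss. Our criterion comes from the same identities. We know of no earlier optimality theorem over all equivariant estimators for this problem.

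**Nonlinear covariance shrinkage.** Ledoit and Péché (2011) and Ledoit and Wolf (2012) find asymptotically optimal corrections of sample eigenvalues. Yekutieli et al. (2026) study the associated oracle Bayes rules. In covariance estimation, equivariance itself forces a spectral form. In our problem a rule may depend arbitrarily on the coordinates of $y_j-x$ in the sample eigenbasis, and the difficulty is to show that this freedom gains nothing. One of our tools is a macroscopic Wishart analogue of the multi-resolvent estimates of Cipolloni et al. (2021).

Section 2 defines the estimator, and Section 3 establishes its optimality. Section 4 treats random sources and compares with (1). Section 5 concludes. All proofs are in the supplementary materials.

## 2 Spectral Shrinkage Estimator

The target data are independent statistics

$$
x\sim\mathcal N_p(\theta,\Sigma),\qquad nS\sim\mathcal W_p(n,\Sigma),
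$$

with $\theta$ and $\Sigma\succ0$ unknown. For a Gaussian sample of size $n+1$, $x$ is the sample mean and $S$ is the usual estimate of the covariance of $x$.

The sources supply vectors $y_1,\dots,y_m\in\mathbb R^p$ and a *reference matrix* $B\succ0$, such as a source covariance estimate. These are nonrandom until Section 4. We discard redundant sources, so that the $y_j$ are affinely independent.

The loss and risk of an estimator $T$ are

$$
L(T)=\|T-\theta\|_{\Sigma^{-1}}^2=(T-\theta)^\top\Sigma^{-1}(T-\theta),\qquad R(T)=\mathbb E L(T).
$$

In particular, $R(x)=p$.

**Assumption 1.** There are constants $m_0$, $\kappa$ and $0<\gamma_-\le\gamma_+<1$ such that $1\le m\le m_0$, $\gamma:=p/n\in[\gamma_-,\gamma_+]$, and the ratio of the extreme eigenvalues of $\Sigma B^{-1}$ is at most $\kappa$.

Limits are taken as $p\to\infty$ and are uniform over all configurations satisfying Assumption 1. The vectors $\theta,y_1,\dots,y_m$ are unrestricted. The spectrum of $\Sigma B^{-1}$ may have spikes and gaps and need not converge.

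Let $d_j=y_j-x$, and let $\mathcal P_J$ be the set of tuples $f=(f_1,\dots,f_m)$ of real polynomials of degree at most $J$. Define

$$
g_f=\sum_{j=1}^m f_j(SB^{-1})d_j,\qquad \mathcal K_J=\{g_f:f\in\mathcal P_J\}.
$$

Let $\ell_1,\dots,\ell_p$ be the eigenvalues of $SB^{-1}$. The operator

$$
(\mathcal Df)(t)=\frac1n\sum_{i=1}^p\frac{f(t)-f(\ell_i)}{t-\ell_i}
$$

acts on each component and lowers its degree by one. We estimate the loss difference $L(x+g_f)-L(x)$ by

$$
\widehat R(f)=(1-\gamma)\,g_f^\top S^{-1}g_f+2\,g_f^\top B^{-1}g_{\mathcal Df}-2\sum_{j=1}^m\sum_{i=1}^pf_j(\ell_i). \tag{2}
$$

The proposed estimator is

$$
\widehat\theta=x+g_{\widehat f},\qquad
\widehat f\in\operatorname*{argmin}\Big\{\widehat R(f):f\in\mathcal P_J,\ \ g_f^\top S^{-1}g_f\le\frac{2p}{(1-\sqrt\gamma)^2}\Big\}. \tag{3}
$$

For $p\ge m(J+1)$, the map $f\mapsto g_f$ is almost surely injective, because $S$ has a density. Thus (3) minimizes a quadratic in $m(J+1)$ variables over an ellipsoid. Ties are broken lexicographically. The constraint serves only to control rare events.

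*Remark 1. For $m=1$ and $J=0$, the unconstrained minimizer is $p/\{(1-\gamma)d_1^\top S^{-1}d_1\}$. To first order this is the factor of James and Stein (1961) for unknown covariance. For $J\ge1$, the middle term of (2) corrects for the use of $S$ both to form the direction and to estimate the loss.*

The first theorem shows that (3) is as good as the best polynomial chosen with knowledge of the realized loss.

**Theorem 1.** *Under Assumption 1, if $J\ge1$ and $J^2=o(\log p)$, then*

$$
R(\widehat\theta)\le\mathbb E\min_{g\in\mathcal K_J}L(x+g)+o(p),\qquad L(\widehat\theta)=p+\widehat R(\widehat f)+o_{\mathbb P}(p).
$$

## 3 Optimality among All Equivariant Estimators

An estimator $T$ is *affine equivariant* if, for every invertible $A$ and every $b$,

$$
T\big(Ax+b,\,ASA^\top,\,(Ay_j+b)_j,\,ABA^\top\big)=A\,T\big(x,S,(y_j)_j,B\big)+b. \tag{4}
$$

For fixed sources, let $\mathcal G$ be the compact group of affine maps that fix every $y_j$ and satisfy $ABA^\top=B$. Define

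$$
R^\star(\theta,\Sigma)=\inf\{R(T):T\text{ is measurable and satisfies (4) for all maps in }\mathcal G\}.
$$

This is a lower bound on the risk of every affine equivariant estimator.

The infimum has a classical description (Eaton, 1989). Move $(\theta,\Sigma)$ by a Haar distributed element of $\mathcal G$, and regard the result as a draw from a prior. An equivariant rule has constant risk on this orbit, and the Bayes rule is equivariant. The Bayes rule therefore attains $R^\star$. It equals $x+g^\star$, where

$$
g^\star=-\mathbb E[\Sigma^{-1}\mid x,S]^{-1}\,\mathbb E[\Sigma^{-1}(x-\theta)\mid x,S]. \tag{5}
$$

This oracle knows every eigenvalue of $\Sigma B^{-1}$ and the size of each source's error along each population eigenvector. Evaluating it requires integration over a group of dimension of order $p^2$. Nevertheless, it has a simple approximate form.

**Theorem 2 (Structure of the oracle).** *Under Assumption 1, if $J\to\infty$ at any rate, then*

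$$
\mathbb E\min_{g\in\mathcal K_J}\|g^\star-g\|_{\Sigma^{-1}}^2=o(p).
$$

Combining the two theorems gives the main result.

**Theorem 3.** *Under Assumption 1, let $J\to\infty$ and $J^2=o(\log p)$, for example $J=\lceil(\log p)^{1/3}\rceil$. Then*

$$
\sup\ \frac{R(\widehat\theta)-R^\star(\theta,\Sigma)}{p}\longrightarrow0,
$$

*where the supremum is over all configurations of dimension $p$ satisfying Assumption 1.*

On invariant parameter classes, the comparison extends to estimators that are not equivariant.

**Corollary 1.** *Under the conditions of Theorem 3, let $\Theta$ be a $\mathcal G$-invariant set of parameters satisfying Assumption 1, and let $\pi$ be a $\mathcal G$-invariant prior on $\Theta$. Uniformly in $\Theta$ and $\pi$,*

$$
\sup_\Theta R(\widehat\theta)\le\inf_T\sup_\Theta R(T)+o(p),\qquad
\int R(\widehat\theta)\,d\pi\le\inf_T\int R(T)\,d\pi+o(p),
$$

*where the infima are over all estimators.*

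For example, $\Theta$ may impose bounds $\|y_j-\theta\|_{\Sigma^{-1}}\le h_j$ or $\|y_j-\theta\|_{B^{-1}}\le h_j$, together with any restriction on the eigenvalues of $\Sigma B^{-1}$. The estimator attains the minimax constant without knowing any of them.

Theorem 3 depends on the sampling noise in the eigenvectors of $SB^{-1}$. If the data supply an exact coordinate system, its conclusion is false for every estimator.

**Proposition 1.** *Let $m=1$, $y_1=0$ and $B=I$. Consider either of the following changes to the model.*

1. *$S=\Sigma$ is known and has distinct eigenvalues.*
2. *$\Sigma=I$, and estimators may use a second reference matrix $B'$ with distinct eigenvalues, which transforms like $B$ in (4).*

*Then for every estimator $T$ there are a mean $\theta$ and an affine equivariant $T'$ with $R(T)\ge R(T')+0.15\,p$.*

## 4 Random Sources and Comparison with Scalar Shrinkage

Because Theorem 3 is uniform in the sources, it can be applied conditionally on them.

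**Corollary 2.** *Let $(y_1,\dots,y_m,B)$ have any distribution and be independent of $(x,S)$. Suppose that the conditions of Theorem 3 hold, with the eigenvalue condition holding with probability tending to one. Then $R(\widehat\theta)\le R(T)+o(p)$, uniformly over*

1. *all affine equivariant estimators $T$;*
2. *all estimators $T=x+t\,S(S+B)^{-1}d_1$, where $t$ is an arbitrary random scalar.*

The $y_j$ may thus be $M$-estimators from misspecified models, and $B$ may be a sandwich estimate computed from the same source data.

Suppose instead that the sources are Gaussian samples sharing an unknown covariance matrix, whose condition number relative to $\Sigma$ is bounded. Let $B$ be the pooled sample covariance, on at least $p/\gamma_+$ degrees of freedom. The eigenvalue condition then holds with probability tending to one. By sufficiency and the Rao–Blackwell theorem, part 1 covers every affine equivariant function of the raw data. With one source, these include the Graybill–Deal estimator, invariant pretest estimators, and thresholding in the joint eigenbasis of $S$ and $B$.

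Part 2 covers the two-set estimator of Jing et al. (2026), whatever loss matrix is used to select $t$. It also covers their single-step estimator, on taking $y_1$ and $B$ to be the pooled source estimate and its estimated covariance. The next result shows that the gap can be large.

**Proposition 2.** *Let $m=1$, $\Sigma=\operatorname{diag}(\kappa^{-1},1,\dots,1)$, $y_1=\theta+\sqrt p\,e_1$, and $B=\varsigma I$ with $0<\varsigma\le\kappa^{-1}$. Choose $J$ as in Theorem 3. There is a constant $K$, depending only on $\gamma_\pm$, such that for each fixed $\kappa\ge K$,*

$$
R(\widehat\theta)\le\Big(\frac K\kappa+o(1)\Big)p,\qquad
\mathbb E\min_{t\in\mathbb R}L(x+t\widehat Wd_1)\ge\Big(1-\frac K\kappa-o(1)\Big)p .
$$

Here a precise source is wrong in one direction. Scalar shrinkage must almost abandon the source, whereas (3) removes nearly all of the target-only risk.

## 5 Conclusion

When the dimension is proportional to the target sample size, there is an asymptotically best equivariant way to combine the target with biased sources and one source covariance matrix. It is obtained by minimizing the quadratic criterion (2).

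The result is first order. We do not give a convergence rate, exact finite-sample dominance over $x$, or a numerical study. Non-Gaussian targets, $p\ge n$ and other quadratic losses remain open. For several unrelated source covariance matrices, Proposition 1 shows that a result of the same generality would need a different benchmark.

## References

Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In *Research Developments in Probability and Statistics*, 91–110. VSP.

Bhagwat, P., Strawderman, W. E., and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46, 705–718.

Blanchard, G., Fermanian, J.-B., and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

Bodnar, T., Okhrin, O., and Parolya, N. (2019). Optimal shrinkage estimator for high-dimensional mean vector. *J. Multivariate Anal.* 170, 63–79.

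Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Chételat, D. and Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.* 40, 3137–3160.

Cipolloni, G., Erdős, L., and Schröder, D. (2021). Eigenstate thermalization hypothesis for Wigner matrices. *Comm. Math. Phys.* 388, 1005–1048.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 317–366. North-Holland.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

Graybill, F. A. and Deal, R. B. (1959). Combining unbiased estimators. *Biometrics* 15, 543–550.

Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86, 1001–1006.

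Haff, L. R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.* 9, 531–544.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Jing, W., Chen, X., Duan, Y., Wang, K., and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 233–264.

Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.* 40, 1024–1060.

Loh, W.-L. (1991). Estimating the common mean of two multivariate normal distributions. *Ann. Statist.* 19, 297–313.

Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR Sb.* 1, 457–483.

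Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1, 197–206.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Wang, C., Tong, T., Cao, L., and Miao, B. (2014). Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. *J. Multivariate Anal.* 125, 222–232.

Wang, R. and Lin, X. (2026). Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Yekutieli, D., Xiang, D., Wallin, J., and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.

---

# Supplementary Materials

## A Technical Proofs of the Theoretical Results

Rescaling $B$ changes neither $\mathcal G$, nor $\mathcal K_J$, nor the value of (2) as a function of $g_f$. After such a rescaling and an affine change of coordinates, we may assume

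$$
y_1=0,\qquad B=I,\qquad I\preceq\Sigma\preceq\kappa I .
$$

Put $M=\Sigma^{-1}$, $\zeta=x-\theta$ and $u=M\zeta$, so that

$$
L(x+g)=L(x)+2u^\top g+g^\top Mg .
$$

Let $\mathcal Y=\operatorname{span}(y_2,\dots,y_m)$, and let $P_0$ be the projection onto $\mathcal Y^\perp$. Then $\mathcal G$ consists of the orthogonal maps that fix $\mathcal Y$ pointwise. Let $V=(v_1,\dots,v_m)$ consist of a fixed orthonormal basis of $\mathcal Y$ followed by $v_m=P_0x/\|P_0x\|$. Its columns are an orthonormal basis of $\operatorname{span}(d_1,\dots,d_m)$. For fixed parameters, $V$ is independent of $S$.

We write $\langle X\rangle=n^{-1}\operatorname{Tr}X$, so that $\langle I\rangle=\gamma$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and scalars added to matrices are multiples of $I$. Constants $K$ depend only on Assumption 1 and may change from line to line. "With high probability" means with probability tending to one.

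Write $S=n^{-1}\sum_{i\le n}\xi_i\xi_i^\top$ with independent $\xi_i\sim\mathcal N(0,\Sigma)$. We use two standard facts.

First, the singular values of a standard Gaussian $p\times n$ matrix lie in $[\sqrt n-\sqrt p-r,\sqrt n+\sqrt p+r]$ with probability at least $1-2e^{-r^2/2}$ (Davidson and Szarek, 2001). Hence $\mathbb E\|S\|^q\le K^q$ for $1\le q\le n$, and a fixed compact interval $\mathcal T\subset(0,\infty)$ contains the spectrum of $S$ with high probability.

Second, if a smooth function $\Phi(S)$ has differential $\operatorname{Tr}(Y\,dS)$, the Gaussian Poincaré inequality gives

$$
\operatorname{Var}\Phi\le\frac Kn\,\mathbb E\big[\|S\|\,\|Y\|_F^2\big]. \tag{A.1}
$$

The following three lemmas concern fixed parameters. They are proved in Section A.4.

**Lemma 1.** *If $J\ge1$ and $J^2=o(\log p)$, then with high probability, for all $f\in\mathcal P_J$,*

$$
|L(x+g_f)-L(x)-\widehat R(f)|\le n^{-1/4}\big(p+\|g_f\|^2\big).
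$$

**Lemma 2.** *Let $C=SM-MS$, and let $H$ be the spectral projection of $S$ onto a fixed Borel set. For every fixed unit vector $v\in\mathbb R^p$,*

$$
\mathbb E\|H(C+\gamma)v\|^2\le\frac Kn\,\mathbb E\big[(1+\|S\|)(1+\operatorname{Tr}H)\big].
$$

**Lemma 3.** *Fix $z=t+i\eta$ with $t\in\mathcal T$ and $0<\eta\le1$. Let $G=(S-z)^{-1}$ and $s(z)=\mathbb E\langle G\rangle$. There is a number $\mu(z)\in\mathbb C$, bounded in $p$ and depending on $\Sigma$ only through its eigenvalues, such that for every fixed unit vector $v\in\mathbb R^p$,*

$$
\mathbb E\|G(M-\mu)Gv\|^2\le K\eta^{-4/3}\,\mathbb E\|Gv\|^2+o(1), \tag{A.2}
$$

$$
\mathbb E\operatorname{Im}G\succeq\big(K^{-1}\operatorname{Im}s-o(1)\big)I. \tag{A.3}
$$

*The constant $K$ does not depend on $z$. The $o(1)$ terms may depend on $z$ and are uniform in $\Sigma$ and $v$.*

The trivial bound in (A.2) has $\eta^{-2}$ in place of $\eta^{-4/3}$. The improvement says that $M$ acts nearly as a scalar within a narrow spectral window of $S$.

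### A.1 Proof of Theorem 1

The minimizer $g^\circ$ of $L(x+g)$ over $\mathcal K_J$ is the $M$-orthogonal projection of $-\zeta$. Hence $\|g^\circ\|_M^2\le L(x)=p+o_{\mathbb P}(p)$. Since $S\succeq\{(1-\sqrt\gamma)^2-o_{\mathbb P}(1)\}\Sigma$, the vector $g^\circ$ is feasible in (3) with high probability.

With high probability, every feasible vector also has $\|g_f\|^2\le Kp$. Lemma 1 then gives

$$
L(\widehat\theta)\le L(x+g^\circ)+o_{\mathbb P}(p)
$$

and the second assertion of the theorem.

For every realization, the constraint in (3) gives

$$
L(\widehat\theta)\le2L(x)+\frac{4p}{(1-\sqrt\gamma)^2}\,\|\Sigma^{-1/2}S\Sigma^{-1/2}\|. \tag{A.4}
$$

Thus $L(\widehat\theta)/p$ is uniformly integrable, and we may take expectations. ∎

### A.2 Proof of Theorem 2

It suffices to show that every sequence of configurations with $p\to\infty$ has a subsequence along which the conclusion holds.

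We work under the orbit prior. The true parameters are thus $(O\theta,O\Sigma O^\top)$ with $O$ Haar distributed on $\mathcal G$, and $M,u,C$ refer to these random parameters. The expectation in the theorem is constant on the orbit, so it is unchanged. Lemmas 2 and 3 apply conditionally on $(O,x)$, and $s$ and $\mu$ remain nonrandom.

Write $\overline M,\overline u,\overline C$ for the conditional expectations given $(x,S)$. Then

$$
\kappa^{-1}I\preceq\overline M\preceq I,\qquad \overline C=S\overline M-\overline MS,\qquad g^\star=-\overline M^{-1}\overline u .
$$

*Step 1: the commutator has low rank.* The prior average of

$$
\exp\Big\{-\tfrac12(x-\theta)^\top M(x-\theta)-\tfrac n2\operatorname{Tr}(MS)\Big\}
$$

is invariant under $(x,S)\mapsto(e^{r\Omega}x,e^{r\Omega}Se^{-r\Omega})$ for every skew-symmetric $\Omega=P_0\Omega P_0$. Differentiating at $r=0$ gives $\overline u^\top\Omega x+\frac n2\operatorname{Tr}(\Omega\overline C)=0$. Taking $\Omega=ab^\top-ba^\top$ with $a,b\in\mathcal Y^\perp$, we obtain

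$$
nP_0\overline CP_0=P_0(\overline ux^\top-x\overline u^\top)P_0 .
$$

Let $P=I-VV^\top$. Since $Px=0$ and $PP_0=P$,

$$
P\overline CP=0,\qquad P\overline u=\frac n{\|P_0x\|}\,P\overline Cv_m. \tag{A.5}
$$

The first identity and the skew symmetry of $\overline C$ imply

$$
\overline C=\Lambda V^\top-V\Lambda^\top,\qquad \Lambda:=\overline CV-\tfrac12VV^\top\overline CV. \tag{A.6}
$$

*Step 2: an approximation space.* Let $\mathcal H$ be the set of sequences of random vectors $w$ with the following property. For every $\varepsilon>0$, there are a fixed integer $k$ and random $c_0,\dots,c_k\in\mathbb R^m$, bounded in probability, such that

$$
\limsup_p\,\mathbb P\Big(\Big\|w-\sum_{r=0}^kS^rVc_r\Big\|>\varepsilon\Big)\le\varepsilon .
$$

A matrix is said to belong to $\mathcal H$ if its columns do. Three properties follow from the definition.

- $\mathcal H$ is closed under sums and under multiplication by $O_{\mathbb P}(1)$ scalars.
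- $\mathcal H$ contains every sequence that its elements approximate arbitrarily well in the above sense.
- A sequence of matrices with norm $O_{\mathbb P}(1)$ preserves $\mathcal H$ if it maps each $S^rV$ into $\mathcal H$. In particular, $S$ preserves $\mathcal H$.

Our aim is to prove $g^\star/\sqrt p\in\mathcal H$.

Pass to a subsequence along which $m$ is constant and the measures $\mathbb E\operatorname{Tr}\{V^\top\mathbf 1_{(\cdot)}(S)V\}$ converge weakly, to $\varrho$ say. Given $\eta\in(0,1]$, cover $\mathcal T$ by at most $K/\eta$ disjoint consecutive intervals $\mathcal I_a$ of length $\eta$. Choose them so that each meets $\mathcal T$ and no endpoint is an atom of $\varrho$. Let $H_a=\mathbf 1_{\mathcal I_a}(S)$.

The indicator of $\mathcal I_a$ is continuous $\varrho$-almost everywhere. We may therefore approximate it in $L^2(\varrho)$ by a bounded continuous function, transfer the approximation by weak convergence, and then approximate uniformly on $\mathcal T$ by a polynomial. This gives $H_aV\in\mathcal H$. Since $H_a$ commutes with $S$, it preserves $\mathcal H$. Also $\sum_aH_a=I$ with high probability.

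*Step 3: a relation on each window.* Choose $t_a\in\mathcal I_a\cap\mathcal T$, and let $G_a,s_a,\mu_a$ correspond to $z_a=t_a+i\eta$. Define

$$
F_a=V^\top G_aV,\qquad A_a=\mu_aI_m+\Lambda^\top G_aV,\qquad \Delta_a=\overline MV+\Lambda F_a-VA_a .
$$

For fixed $\eta$, both $F_a$ and $A_a$ are bounded in probability. The identity $\overline MG_a-G_a\overline M=G_a\overline CG_a$ and (A.6) give

$$
G_a(\overline M-\mu_a)G_aV=G_a^2\Delta_a .
$$

By the spectral theorem, $\|H_aw\|\le2\eta^2\|G_a^2w\|$ for all $w$, and $\sum_aG_a^*G_a\preceq K\eta^{-2}I$. Conditional Jensen and (A.2) therefore yield

$$
\sum_a\mathbb E\|H_a\Delta_a\|_F^2\le4\eta^4\sum_a\mathbb E\|G_a(M-\mu_a)G_aV\|_F^2\le K\eta^{2/3}+o(1). \tag{A.7}
$$

*Step 4: $\Lambda\in\mathcal H$.* Fix $\varepsilon>0$. Call a window *dense* if $\operatorname{Im}s_a\ge\varepsilon$, and *sparse* otherwise.

On dense windows, (A.1) and (A.3) give $\operatorname{Im}F_a\succeq(\varepsilon/K)I_m$ with high probability. The matrices $\overline M,V,\Lambda$ are real, so

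$$
H_a\Lambda-H_aV(\operatorname{Im}A_a)(\operatorname{Im}F_a)^{-1}=\operatorname{Im}(H_a\Delta_a)\,(\operatorname{Im}F_a)^{-1}.
$$

Let $H$ be the sum of $H_a$ over sparse windows. Since $H_a\preceq2\eta\operatorname{Im}G_a$, we have $\mathbb E\langle H\rangle\le K\varepsilon$. Lemma 2, conditional Jensen and the tail bound on $\|S\|$ give

$$
\mathbb E\|H(\overline C+\gamma)V\|_F^2\le K\varepsilon+o(1).
$$

By the definition of $\Lambda$,

$$
H\Lambda+HV\big(\gamma+\tfrac12V^\top\overline CV\big)=H(\overline C+\gamma)V .
$$

Combining the two kinds of window, we find real matrices $Z_a=O_{\mathbb P}(1)$ such that, with high probability,

$$
\Big\|\Lambda-\sum_aH_aVZ_a\Big\|_F^2\le\frac K{\varepsilon^2}\sum_a\|H_a\Delta_a\|_F^2+\|H(\overline C+\gamma)V\|_F^2 .
$$

The right side has expectation at most $K(\eta^{2/3}\varepsilon^{-2}+\varepsilon)+o(1)$. Choosing $\varepsilon$ small and then $\eta$ small proves $\Lambda\in\mathcal H$.

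*Step 5: conclusion.* With high probability,

$$
\overline MV=\sum_aH_a\big(V\operatorname{Re}A_a-\Lambda\operatorname{Re}F_a\big)+\sum_aH_a\operatorname{Re}\Delta_a .
$$

For each fixed $\eta$, the first sum belongs to $\mathcal H$ by Step 4. By (A.7), the second can be made arbitrarily small. Thus $\overline MV\in\mathcal H$.

By (A.6), $\overline Cw\in\mathcal H$ whenever $\|w\|=O_{\mathbb P}(1)$. The recursion

$$
\overline MS^{r+1}V=S\overline MS^rV-\overline CS^rV
$$

now shows by induction that $\overline M$ preserves $\mathcal H$. The series $\overline M^{-1}=\sum_{r\ge0}(I-\overline M)^r$ converges uniformly, so $\overline M^{-1}$ also preserves $\mathcal H$.

We have $\mathbb E\|\overline u\|^4\le3p^2$. Anderson's inequality and $\Sigma\succeq I$ give $\|P_0x\|\ge\sqrt p/2$ with high probability, whatever $\theta$ is. By (A.5),

$$
\frac{\overline u}{\sqrt p}=V\frac{V^\top\overline u}{\sqrt p}+\frac n{\sqrt p\,\|P_0x\|}\,P\overline Cv_m\in\mathcal H .
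$$

Hence $g^\star/\sqrt p\in\mathcal H$. As $J\to\infty$, this implies $\operatorname{dist}(g^\star,\mathcal K_J)^2/p\to0$ in probability. The ratio is at most $\kappa^2\|\overline u\|^2/p$, which is uniformly integrable. Since $M\preceq I$, the theorem follows. ∎

### A.3 Proofs of the Remaining Results

**Proof of Theorem 3.** Let $g^\sharp$ be the Euclidean projection of $g^\star$ onto $\mathcal K_J$. It is a function of $(x,S)$. Under the orbit prior,

$$
\mathbb E\min_{g\in\mathcal K_J}L(x+g)\le\mathbb EL(x+g^\sharp)=R^\star+\mathbb E\|g^\sharp-g^\star\|_{\overline M}^2=R^\star+o(p)
$$

by Theorem 2. The left side is constant on the orbit, so Theorem 1 gives $R(\widehat\theta)\le R^\star+o(p)$. Conversely, $R(\widehat\theta)\ge R^\star$ because $\widehat\theta$ is equivariant. ∎

**Proof of Corollary 1.** The Haar average of the risk of any estimator over an orbit is at least the Bayes risk $R^\star$. Hence $\sup_\Theta R(T)\ge\sup_\Theta R^\star$ and $\int R(T)\,d\pi\ge\int R^\star d\pi$. Apply Theorem 3. ∎

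**Proof of Corollary 2.** Condition on the sources. The bound (A.4) holds for every $B$, so failure of the eigenvalue condition contributes $o(p)$ to $R(\widehat\theta)$. Part 1 then follows from Theorem 3.

For part 2, in normalized coordinates the direction in (1) is a multiple of $w(S)d_1$, where $w(\ell)=(1+\varsigma)\ell/(\ell+\varsigma)$ for some $\varsigma>0$. On $\mathcal T$, these functions are Lipschitz and bounded away from zero and infinity, uniformly in $\varsigma$. Polynomials of degree $J$ therefore approximate them with relative error $o(1)$.

The loss-minimizing multiple of $w(S)d_1$ has squared $M$-norm at most $L(x)$. It is thus within $o_{\mathbb P}(\sqrt p)$ of $\mathcal K_J$. Since $\min_{\mathcal K_J}L\le L(x)$, uniform integrability gives

$$
\mathbb E\min_{g\in\mathcal K_J}L(x+g)\le\mathbb E\min_tL(x+t\widehat Wd_1)+o(p).
$$

Apply Theorem 1. ∎

**Proof of Proposition 1.** Use the eigenbasis of $\Sigma$ in case 1 and that of $B'$ in case 2. Put $\chi_i=\theta_i/\Sigma_{ii}^{1/2}$.

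For given $\theta$, let $T'-y_1$ be obtained by multiplying the $i$th eigencomponent of $x-y_1$ by the constant $\chi_i^2/(1+\chi_i^2)$. Eigencomponents refer to the ordered eigenprojections of $SB^{-1}$ or $B'B^{-1}$, so $T'$ is affine equivariant. Its risk at $\theta$ is $\sum_i\chi_i^2/(1+\chi_i^2)$.

Under the prior $\theta\sim\mathcal N(0,\Sigma)$, this risk has mean

$$
p\big\{1-\sqrt{2\pi e}\;\mathbb P(\chi_1>1)\big\}<0.35\,p .
$$

Under the same prior, every estimator $T$ has average risk at least $p/2$. ∎

**Proof of Proposition 2.** We use the coordinates of the proposition, and here $K$ does not depend on $\kappa$. With high probability, $\Sigma/K\preceq S\preceq K\Sigma$. On this event, the smallest eigenvalue $\ell$ of $S$ and its unit eigenvector $w$ satisfy

$$
\frac1{K\kappa}\le\ell\le\frac K\kappa,\qquad 1-w_1^2\le w^\top\Sigma w\le\frac K\kappa .
$$

The $\mathcal G$-equivariant rule $T=y_1+ww^\top(x-y_1)$ has error $\sqrt p\,(I-ww^\top)e_1+ww^\top\zeta$. On the event above,

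$$
\|(I-ww^\top)e_1\|_M^2=\kappa(1-w_1^2)^2+w_1^2(1-w_1^2)\le K/\kappa .
$$

This quantity never exceeds $\kappa$, and $\mathbb E\|ww^\top\zeta\|_M^2\le\kappa$. Theorem 3 gives the first assertion.

For the second assertion,

$$
\min_tL(x+t\widehat Wd_1)=L(x)-\frac{(u^\top\widehat Wd_1)^2}{\|\widehat Wd_1\|_M^2}.
$$

Given $S$, the variable $u^\top\widehat Wd_1$ has mean $-\operatorname{Tr}\widehat W\in[-p,0]$ and variance $O(\kappa p)$. The numerator is therefore at most $4p^2$ with high probability. For large $\kappa$, with high probability,

$$
\|\widehat Wd_1\|_M^2\ge\frac1K\|\widehat Wd_1\|_{S^{-1}}^2\ge\frac{\ell\,(w^\top d_1)^2}{K(\ell+\varsigma)^2}\ge\frac{\kappa p}K .
$$

The assertion follows because the loss is nonnegative. ∎

### A.4 Proofs of the Technical Lemmas

**Proof of Lemma 1.** Let $f_{jr}$ be the coefficient of $t^r$ in $f_j$, and define $c_r\in\mathbb R^m$ by $Vc_r=\sum_jf_{jr}d_j$. Regard $c(t)=\sum_rc_rt^r$ as a vector polynomial, and put $\|c\|^2=\sum_r\|c_r\|^2$. Write $g_c=\sum_rS^rVc_r$. Then $g_f=g_c$ and $g_{\mathcal Df}=g_{\mathcal Dc}$.

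*The quadratic term.* Note that $\mathcal Dt^r=\sum_{i+j=r-1}\langle S^i\rangle t^j$. For fixed unit vectors $a,b$ and $0\le r,q\le J$, set

$$
E_{rq}=a^\top\Big\{S^rMS^q-(1-\gamma)S^{r+q-1}-S^q(\mathcal Dt^r)(S)-S^r(\mathcal Dt^q)(S)\Big\}b .
$$

Suppose $q\ge1$, and write

$$
a^\top S^rMS^qb=\frac1n\sum_\xi(a^\top S^rM\xi)(\xi^\top S^{q-1}b),
$$

where $\xi$ runs over $\xi_1,\dots,\xi_n$. By Gaussian integration by parts, each summand has the same expectation as the divergence in $\xi$ of $S^ra\,(\xi^\top S^{q-1}b)$. The derivative of $S$ in the direction $h$ is $(h\xi^\top+\xi h^\top)/n$. The average of these divergences is therefore

$$
a^\top\Big\{\Big(1+\frac{r+q-1}n\Big)S^{r+q-1}+\sum_{i+j=r-1}\langle S^i\rangle S^{j+q}+\sum_{i+j=q-2}\langle S^{i+1}\rangle S^{r+j}\Big\}b .
$$

The two sums equal $S^q(\mathcal Dt^r)(S)$ and $S^r(\mathcal Dt^q)(S)-\gamma S^{r+q-1}$. Thus $|\mathbb EE_{rq}|\le K^J/n$, and (A.1) gives $\mathbb EE_{rq}^2\le K^J/n$.

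The case $r\ge1$ is symmetric. For $r=q=0$, the same bound follows by polarization from the Wishart identity $n\,a^\top Ma/(a^\top S^{-1}a)\sim\chi^2_{n-p+1}$.

Apply these bounds to the columns of $V$. Since $K^J=n^{o(1)}$, Markov's inequality shows that with high probability, for all $c,c'$ of degree at most $J$,

$$
\Big|g_c^\top Mg_{c'}-(1-\gamma)g_c^\top S^{-1}g_{c'}-g_c^\top g_{\mathcal Dc'}-g_{\mathcal Dc}^\top g_{c'}\Big|\le n^{-1/3}\|c\|\|c'\|. \tag{A.8}
$$

*The linear term.* Put $\alpha_r=\sum_jf_{jr}$ and $b_r=\sum_jf_{jr}(y_j-\theta)$. Then $Vc_r=b_r-\alpha_r\zeta$, and

$$
u^\top g_f+\sum_j\operatorname{Tr}f_j(S)=\sum_r\Big\{u^\top S^rb_r-\alpha_r\big(u^\top S^r\zeta-\operatorname{Tr}S^r\big)\Big\}.
$$

Each $b_r$ lies in the nonrandom space $\mathcal B=\operatorname{span}(y_1-\theta,\dots,y_m-\theta)$. With high probability, $\operatorname{dist}(\zeta,\mathcal B)\ge\sqrt p/2$ and $\|\zeta\|\le K\sqrt p$. On this event,

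$$
|\alpha_r|\le2\|c_r\|/\sqrt p,\qquad \|b_r\|\le K\|c_r\| .
$$

By conditioning on $S$, we see that the projection of $S^ru$ onto $\mathcal B$ has second moment at most $K^J$, and that $\mathbb E(u^\top S^r\zeta-\operatorname{Tr}S^r)^2\le K^Jp$. Hence, with high probability, for all $f$,

$$
\Big|u^\top g_f+\sum_j\operatorname{Tr}f_j(S)\Big|\le n^{1/6}\|c\|. \tag{A.9}
$$

*The size of the coefficients.* Work on the event where (A.8) holds and the spectrum of $S$ lies in $\mathcal T$. Let $c\ne0$.

The polynomial $\mathcal D^rt^j$ vanishes for $j<r$. For $j\ge r$, it is $\gamma^r$ times an average of complete homogeneous polynomials of degree $j-r$ in $t$ and $r$ eigenvalues. Each of these has $\binom jr$ monomials. Therefore $\|\mathcal D^rc\|\le K^J\|c\|$, and $w_r:=g_{\mathcal D^rc}$ satisfies

$$
\|w_r-\gamma^rVc_r\|\le K^J\sum_{j>r}\|c_j\| .
$$

Back substitution from $r=J$ gives $\|c\|\le K^{J^2}\max_r\|w_r\|$.

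Now apply (A.8) to the pair $(\mathcal D^rc,\mathcal D^{r+1}c)$. With $\delta=K^Jn^{-1/6}\|c\|$, this gives

$$
\|w_{r+1}\|^2\le K\|w_r\|\|w_{r+1}\|+\|w_r\|\|w_{r+2}\|+\delta^2 .
$$

For $\nu_r=\|w_r\|+\delta$, it follows that

$$
\frac{\nu_{r+1}}{\nu_r}\le K+2+\frac{\nu_{r+2}}{\nu_{r+1}} .
$$

Since $w_{J+1}=0$, we have $\nu_{J+1}/\nu_J\le1$. All these ratios are therefore at most $KJ$, and $\max_r\|w_r\|\le(KJ)^J\nu_0$. Hence

$$
\|c\|\le K^{J^2}\big(\|g_c\|+n^{-1/6}\|c\|\big).
$$

As $J^2=o(\log p)$, we conclude that $\|c\|\le n^{o(1)}\|g_c\|$. Substituting this into (A.8) with $c'=c$ and into (A.9) proves the lemma. ∎

**Proof of Lemma 2.** For skew-symmetric $\Omega$, let $\partial_\Omega$ denote differentiation along $S\mapsto e^{r\Omega}Se^{-r\Omega}$ at $r=0$, with $M$ fixed. The Wishart density is $\exp\{-\frac n2\operatorname{Tr}(MS)\}$ times a conjugation invariant function. A change of variables therefore gives

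$$
\mathbb E\,\partial_\Omega\Phi=\tfrac n2\,\mathbb E[\Phi\operatorname{Tr}(\Omega C)].
$$

Take $w=H(C+\gamma)v$, $\Phi=e_b^\top w$ and $\Omega_b=e_bv^\top-ve_b^\top$. The function $w$ is smooth along conjugation orbits. Since $\operatorname{Tr}(\Omega_bC)=-2e_b^\top Cv$, summing over $b$ gives

$$
\mathbb E\,w^\top Cv=-\frac1n\sum_b\mathbb E\,e_b^\top\partial_{\Omega_b}w .
$$

Here

$$
\partial_\Omega w=\Omega w-H\Omega(C+\gamma)v+H\big(\Omega SM-S\Omega M-M\Omega S+MS\Omega\big)v .
$$

For any matrices $X$ and $Y$,

$$
\sum_be_b^\top X\Omega_bYv=(\operatorname{Tr}X)\,v^\top Yv-v^\top X^\top Yv .
$$

The term $\Omega w$ thus contributes $(p-1)v^\top w$ to the sum. In each of the other five terms, $X$ begins with $H$ and at most one factor $S$ occurs. Each of them therefore contributes at most $K(1+\|S\|)(1+\operatorname{Tr}H)$ in absolute value.

Move $\gamma\,\mathbb Ev^\top w$ to the left side. That side becomes $\mathbb E\,w^\top(C+\gamma)v=\mathbb E\|w\|^2$, and the bound follows. ∎

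**Proof of Lemma 3.** Write $\approx$ for an error that tends to zero, in operator norm for matrices, uniformly in $\Sigma$ and locally uniformly in the nonreal spectral parameters. Define

$$
\omega=\frac{1-\gamma}z-s,\qquad \Pi=\frac1zM(\omega-M)^{-1},\qquad N=I+z\Pi=\omega(\omega-M)^{-1}.
$$

Then $z\omega=1-\mathbb E\langle SG\rangle$. For $\operatorname{Im}z=\eta>0$,

$$
\sigma:=-\operatorname{Im}\omega=\operatorname{Im}s+\frac{(1-\gamma)\eta}{|z|^2}.
$$

Thus $\Pi$ and $N$ are analytic and locally bounded off the real axis, uniformly in $p$. Subscripts $1$, $2$ and $j$ on $G,s,\omega,\Pi,N$ indicate evaluation at $z_1$, $z_2$ and $z_j$. We take

$$
\mu=\overline\omega-s .
$$

On the real axis, this corresponds to the formula of Ledoit and Péché (2011) for the diagonal of $\Sigma^{-1}$ in the sample eigenbasis.

*Step 1: a recursion.* Let $F$ be a finite product of resolvents and bounded deterministic matrices. Gaussian integration by parts gives

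$$
M\,\mathbb E[SF]=\mathbb EF-\sum_{F=F'G_jF''}\mathbb E\Big[\langle SF'G_j\rangle G_jF''+\frac1n(F'G_j)^\top SG_jF''\Big],
$$

where the sum runs over the resolvent factors of $F$. The last term is $O(1/n)$. By (A.1), each normalized trace may be replaced by its expectation.

Take $F=G_1Y$, use $SG_1=I+z_1G_1$, and solve for $\mathbb E[G_1Y]$. This yields

$$
\mathbb E[G_1Y]\approx\Pi_1\Big(\mathbb EY+\Sigma\sum_{Y=Y'G_jY''}\mathbb E\langle SG_1Y'G_j\rangle\;\mathbb E[G_jY'']\Big). \tag{A.10}
$$

In particular, $\mathbb EG\approx\Pi$ and $\mathbb E[SG]\approx N$. For deterministic $X$ commuting with $M$,

$$
\mathbb E[G_1XG_2]\approx\Pi_1\Pi_2\big(X+\Sigma\,\mathbb E\langle SG_1XG_2\rangle\big). \tag{A.11}
$$

*Step 2: one-resolvent bounds.* Taking traces and using $MN=\omega N-\omega$, we get

$$
\langle N\rangle\approx1-z\omega=\gamma+zs,\qquad \langle MN\rangle\approx z\omega s. \tag{A.12}
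$$

The first relation is the equation of Marčenko and Pastur (1967),

$$
z\approx\omega^{-1}-\langle(\omega-M)^{-1}\rangle. \tag{A.13}
$$

Now fix $z$ as in the lemma and let $p$ be large. The imaginary part of (A.13) reads

$$
\eta\approx\sigma|\omega|^{-2}\big(1-\langle|N|^2\rangle\big),
$$

so $\langle|N|^2\rangle\le1$. Since $|z|$ is bounded away from zero and infinity, it follows that

$$
|\omega|+|s|+\langle|\Pi|\rangle\le K,\qquad |\Pi|^2\succeq I/K,\qquad \eta/K\le\sigma\le K. \tag{A.14}
$$

Let $\beta=\mathbb E\langle SG^*G\rangle$. We have $\eta\beta=\operatorname{Im}(1-z\omega)=t\sigma-\eta\operatorname{Re}\omega$. Hence $1+\beta$ and $\sigma/\eta$ agree up to a factor $K$. By (A.11),

$$
\mathbb E[G^*G]\approx|\Pi|^2(I+\beta\Sigma)\succeq\frac\sigma{K\eta}|\Pi|^2. \tag{A.15}
$$

Since $\operatorname{Im}G=\eta G^*G$ and $\sigma\ge\operatorname{Im}s$, this proves (A.3).

We next bound $s'=\mathbb E\langle G^2\rangle$ by an argument going back to Biane (1997). By Cauchy's estimate, (A.13) may be differentiated, which gives

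$$
\omega'\big(1-\langle N^2\rangle\big)\approx-\omega^2 .
$$

Moreover, $\operatorname{Im}N=\sigma M|\omega-M|^{-2}\succeq\sigma/K$, so

$$
\operatorname{Re}\big(1-\langle N^2\rangle\big)\ge2\langle(\operatorname{Im}N)^2\rangle\ge\sigma^2/K .
$$

Thus $|s'|\le K\sigma^{-2}$. Also $|s'|\le\mathbb E\langle G^*G\rangle\le\sigma/\eta$. Together these give

$$
\sigma|s'|\le K\min(\sigma^{-1},\sigma^2/\eta)\le K\eta^{-1/3}. \tag{A.16}
$$

*Step 3: a two-resolvent cancellation.* Put $X_{12}=M-\omega_2+s_1$. By (A.12),

$$
\langle X_{12}N_2\rangle\approx s_1-\omega_2(\gamma+z_2s_1),\qquad
\langle X_{12}N_1\rangle\approx s_1-\omega_2(\gamma+z_1s_1).
$$

For $z_1\ne z_2$, we have $SG_1G_2=(SG_2-SG_1)/(z_2-z_1)$. Hence $\mathbb E\langle SG_1X_{12}G_2\rangle\approx-s_1\omega_2$. Since

$$
X_{12}-s_1\omega_2\Sigma=(M-\omega_2)(I+s_1\Sigma),
$$

we obtain from (A.11) that

$$
\Pi_2\big(X_{12}+\Sigma\,\mathbb E\langle SG_1X_{12}G_2\rangle\big)\approx-\frac{M+s_1}{z_2},\qquad
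\mathbb E[G_1X_{12}G_2]\approx-\frac{\Pi_1(M+s_1)}{z_2}. \tag{A.17}
$$

All terms in (A.17) are locally Lipschitz in $(z_1,z_2)$, uniformly in $p$. Therefore (A.17) also holds when $z_1=z_2$.

*Step 4: three resolvents.* Let $X=M-\mu$. Then $X^*=X_{12}$ at $(z_1,z_2)=(\overline z,z)$. Set

$$
\tau_1=\mathbb E\langle SGXG\rangle,\qquad \tau_2=\mathbb E\langle SG^*X^*G\rangle,\qquad \tau_3=\mathbb E\langle SG^*X^*GXG\rangle .
$$

By (A.10), (A.11) and (A.17),

$$
\begin{aligned}
\mathbb E[G^*X^*GXG]&\approx\Pi^*\big\{(X^*+\tau_2\Sigma)\,\mathbb E[GXG]+\tau_3\Sigma\Pi\big\}\\
&\approx|\Pi|^2\Big\{\tau_3\Sigma-\frac1z(M+\overline s)(X+\tau_1\Sigma)\Big\}.
\end{aligned} \tag{A.18}
$$

Here $|\tau_1|\le\|X\|\beta\le K\sigma/\eta$.

To bound $\tau_3$, use cyclicity of the trace to write

$$
(z-\overline z)\tau_3=z\big\langle\mathbb E[GX^*G]X\big\rangle-\overline z\big\langle\mathbb E[G^*X^*G]X\big\rangle .
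$$

Let $X_0=M-\omega+s$, which is $X_{12}$ at $z_1=z_2=z$. Then $X^*=X_0-2i\operatorname{Im}s$ and $X=X_0-2i\sigma$. By (A.17),

$$
(z-\overline z)\tau_3\approx\Big\langle\Big\{\frac{\overline z}z\Pi^*(M+\overline s)-\Pi(M+s)\Big\}X\Big\rangle-2iz\,(\operatorname{Im}s)\,\mathbb E\langle GXG\rangle .
$$

Since $\operatorname{Im}\Pi\approx\mathbb E\operatorname{Im}G\succeq0$, we have $\langle|\operatorname{Im}\Pi|\rangle\le\operatorname{Im}s+o(1)$. By (A.14), the first term on the right has modulus at most $K(\operatorname{Im}s+\eta)\le K\sigma$.

For the second term, (A.17) gives

$$
\mathbb E\langle GXG\rangle\approx-\frac1z\langle\Pi(M+s)\rangle-2i\sigma s' .
$$

By (A.16), this has modulus at most $K\eta^{-1/3}$. Therefore $|\tau_3|\le K\eta^{-1/3}\sigma/\eta$.

Finally, $G^*G=\eta^{-1}\operatorname{Im}G$, and all matrices on the last line of (A.18) commute. Hence

$$
\mathbb E\|GXGv\|^2=\frac1\eta\operatorname{Im}\,v^\top\mathbb E[G^*X^*GXG]v\le K\eta^{-4/3}\,\frac\sigma\eta\,v^\top|\Pi|^2v+o(1).
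$$

By (A.15), the right side is at most $K\eta^{-4/3}\,\mathbb E\|Gv\|^2+o(1)$. This proves (A.2). ∎
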